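\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\scriptscriptstyle T}}
\newcommand{\cP}{\mathcal P}

\title{An Optimal Bridge between Bilevel Programs\\ and Convex Nash Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a convex Nash game can approximate an optimistic bilevel program whose levels are coupled quadratically. In the ``uneven'' game of Lampariello and Sagratella, we sharpen the constraint that ties the leader to the follower and charge for it the largest price that keeps the game convex. The resulting bound is optimal in the worst case: any gap that it leaves on one program becomes an NP-hard gap on larger programs with the same quadratic structure. We then compute this gap exactly for Stackelberg--Cournot markets with linear demand, any number of goods, arbitrary convex technologies and $N$ followers. By scaling down its equilibrium output, the leader secures the fraction $1/\alpha_N$ of the Stackelberg profit, and securing any larger fraction is NP-hard. The threshold is $97.78\%$ in a duopoly, and $\alpha_N=\frac12\ln N-\ln 3+o(1)$.
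\end{abstract}

\section{Introduction}

Our goal is to measure what is lost when a bilevel program is replaced by a convex one-level game, and to decide whether any efficient method can lose less. For programs with quadratic coupling we show that, in the worst case, none can. For the classical market model from which the subject originates, we also determine the loss exactly.

Bilevel programs describe a leader who commits to a decision and a follower who reacts to it; see \cite{Dempe} for the theory and \cite{Stack,SSM} for the economic background. We consider the Standard optimistic Bilevel programming Problem (SBP)
\begin{equation}\label{eq:sbp}
\begin{array}{cl}
\underset{x,y}{\mbox{minimize}} & F(x,y)\\
\mbox{s.t.} & x\in X,\quad y\in S(x),
\end{array}
\end{equation}
where $S(x)$ is the solution set, not necessarily a singleton, of the lower level problem
\begin{equation}\label{eq:ll}
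\begin{array}{cl}
\underset{w}{\mbox{minimize}} & f(x,w)\\
\mbox{s.t.} & w\in U.
\end{array}
\end{equation}
Bilevel problems are NP-hard even with linear data \cite{Jeroslow}, whereas large classes of Nash games can be solved efficiently. It is therefore natural to trade the vertical structure for a horizontal one.

Lampariello and Sagratella \cite{LS17} proposed to do so through the Generalized Nash Equilibrium Problem (GNEP)
\begin{equation}\label{eq:ls}
\begin{array}{clccl}
\underset{x,y}{\mbox{minimize}} & F(x,y) & \hspace{50pt} & \underset{w}{\mbox{minimize}} & f(x,w)\\
\mbox{s.t.} & (x,y)\in X\times U & & \mbox{s.t.} & w\in U.\\
 & f(x,y)\le f(x,w) & & &
\end{array}
\end{equation}
Its equilibria give global solutions of \eqref{eq:sbp}, see \cite[Corollary 3.6]{LS17}. However, the game need not be convex, and it may have no equilibrium. The same paper compares the leader's profits in horizontal, vertical and uneven models of a market, but does not bound their ratios.

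Later work leaves this quantitative question open. A convex GNEP is used in \cite{LS20} to compute stationary points of a relaxed bilevel problem, and the construction is carried over to pessimistic problems in \cite{LSS}. Li et al.\ \cite{Li} enclose the bilevel value between the values of two multi-step models, and estimate the gap when the reduced upper level objective is strongly convex. Worst-case guarantees for game-based heuristics go back to Marcotte's work on network design \cite{Marcotte}. Approximation algorithms and hardness results are known for Stackelberg network pricing \cite{RSM,BHK}, and there are finite games in which Nash equilibria are easy to compute while the leader's problem is APX-hard \cite{BHHS}. For pricing divisible goods, efficient methods are available under homogeneity \cite{RUW} or separability \cite{JMT}. We know of no earlier approximation threshold for the multi-product Stackelberg--Cournot problem, and of no result showing that a game gives the best efficiently computable bound for a class of bilevel programs.

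In this work we sharpen the coupling constraint in \eqref{eq:ls} and move it, at a price, into the leader's objective. This amounts to penalizing the lower level gap function, an old device \cite{AW,MZ}. Exact penalization asks for a large price and gives up convexity. We stop at the largest price that preserves convexity, as one does in Lagrangian bounds for nonconvex quadratic programs.

Our results are the following. Proposition \ref{pr:game} records that the priced game has equilibria, is solvable in polynomial time and bounds the value of the SBP. Theorem \ref{th:transfer} converts every gap between the two values into an NP-hardness result with the same gap. Hence, unless $\mathsf P=\mathsf{NP}$, no polynomial-time bound has a better worst case on any class that is closed under adding copies of the quadratic data (Corollary \ref{co:best}). The principle that a relaxation gap can be turned into hardness is familiar from constraint satisfaction \cite{Rag} and submodular maximization \cite{Von}. Our reduction is different, and rests on the hardness of maximizing a norm over a polytope \cite{BR,Brieden}.

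In Section \ref{sec:econ} we turn to a market with one leader and $N$ Cournot followers. Theorem \ref{th:round} recovers from an equilibrium of the priced game an output whose true profit is within an explicit factor $\alpha_N$ of the optimum. Theorem \ref{th:hard} shows that achieving any smaller factor is NP-hard. For comparison, the factor of the ordinary Cournot equilibrium grows linearly in $N$ (Proposition \ref{pr:cournot}), while $\alpha_N$ grows logarithmically. If the firms also share capacities, no finite factor is attainable unless $\mathsf P=\mathsf{NP}$ (Proposition \ref{pr:shared}).

\section{Preliminaries}\label{sec:prel}

We assume that $X\subset\R^{n_1}$ and $U\subset\R^{n_2}$ are nonempty, convex and compact, and that the levels are \emph{quadratically coupled}:
\begin{equation}\label{eq:data}
F(x,y)=c(x,y)+Q(x,y),\qquad f(x,y)=k(y)+x\T Cy+\tfrac12\|y\|_D^2 .
\end{equation}
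Here $c$ and $k$ are convex and continuous on $X\times U$ and $U$, $Q$ is an arbitrary quadratic form, $D$ is symmetric positive semidefinite, and $\|y\|_D^2\triangleq y\T Dy$. Terms of $f$ that depend on $x$ alone play no role. Thus every SBP with quadratic objectives and a convex lower level is covered.

Let $\varphi(x)\triangleq\min_{w\in U}f(x,w)$, let $v^V$ be the optimal (vertical) value of \eqref{eq:sbp}, and put
\[
v(\delta)\triangleq\min\{F(x,y):\ (x,y)\in X\times U,\ f(x,y)\le\varphi(x)+\delta\}.
\]
Compactness and continuity give
\begin{equation}\label{eq:stab}
\lim_{\delta\downarrow0}v(\delta)=v^V .
\end{equation}

For statements about complexity we use \emph{polyhedral} programs. In these, the matrices are rational, and the epigraphs of $c$ over $X\times U$ and of $k$ over $U$ are given as projections of solution sets of rational linear systems. In economic terms, costs are described by linear activity models.

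We rely on three known results.
\begin{itemize}
\item Convex quadratic programs with rational data can be solved exactly in polynomial time \cite{KTK}.
\item (S-lemma, see \cite{PT}.) Let $Q$ and $H$ be quadratic forms, with $H$ negative somewhere. If $Q(z)\ge0$ whenever $H(z)\le0$, then $Q+\rho H$ is positive semidefinite for some $\rho\ge0$.
\item (Label Cover \cite{ALMSS,Raz}.) For each $\epsilon>0$ there are a finite set of labels $\Sigma$ and a polynomial-time map from Boolean formulas to bipartite graphs with a relation $A_e\subseteq\Sigma^2$ on every edge $e$, with the following property. If the formula is satisfiable, some labeling of the vertices satisfies all the relations. Otherwise, no labeling satisfies more than a fraction $\epsilon$ of them.
\end{itemize}
The following consequence of the last result is essentially in \cite{BR,Brieden}. We prove the form that we need.

\begin{lemma}\label{le:norm}
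For each $\delta>0$ there is a polynomial-time map from Boolean formulas to polytopes $K\subset\R^d_+$, given as projections of rational polytopes, such that $K$ contains $0$ and lies in the Euclidean unit ball, and
\begin{enumerate}
\item[(i)] if the formula is satisfiable, $K$ contains a unit vector;
\item[(ii)] otherwise, $\|u\|_2\le\delta$ for all $u\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take Label Cover with $\epsilon=\delta^2$. If there are $m$ edges, replace each by $m$ copies, so that there are $m^2$. Let $K$ consist of the vectors $u=(u_{e,\ell,\ell'})$, indexed by edges $e=(i,j)$ and pairs $(\ell,\ell')\in A_e$, for which there are probability distributions $p_i$ on $\Sigma$, one per vertex, with
\[
0\le m\,u_{e,\ell,\ell'}\le\min\{p_i(\ell),\,p_j(\ell')\}.
\]
Then $\|u\|_2^2\le m^{-2}\sum_{e=(i,j)}\sum_{(\ell,\ell')\in A_e}p_i(\ell)p_j(\ell')$. This is the expected fraction of relations satisfied when the labels are drawn independently from the $p_i$. So it is at most $1$, and at most $\delta^2$ in case (ii). In case (i), take point masses at a satisfying labeling and set $u_{e,\ell,\ell'}=1/m$ on the selected pairs.
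\end{proof}

\section{Putting a price on hierarchy: a convex game model}\label{sec:game}

The constraint $f(x,y)\le f(x,w)$ in \eqref{eq:ls} does not exploit the curvature of the lower level. We replace it by $G(x,y;w)\le0$, where
\begin{equation}\label{eq:G}
\begin{aligned}
G(x,y;w)&\triangleq f(x,y)-f(x,w)+\tfrac12\|y-w\|_D^2\\
&=k(y)-k(w)+(C\T x+Dy)\T(y-w).
\end{aligned}
\end{equation}
We call $R(x,y)\triangleq\max_{w\in U}G(x,y;w)$ the \emph{regret}. It is continuous and nonnegative on $X\times U$. By the optimality condition for the convex problem \eqref{eq:ll}, $R(x,y)=0$ if and only if $y\in S(x)$. In particular,
\begin{equation}\label{eq:growth}
f(x,w)\ge\varphi(x)+\tfrac12\|w-y\|_D^2\qquad\forall\,y\in S(x),\ w\in U.
\end{equation}

Given a price $\rho\ge0$, the \emph{priced uneven game} is
\begin{equation}\label{eq:game}
\begin{array}{clccl}
\underset{x,y}{\mbox{minimize}} & F(x,y)+\rho\,G(x,y;w) & \hspace{20pt} & \underset{w}{\mbox{minimize}} & f(x,w)-\frac12\|w-y\|_D^2\\
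\mbox{s.t.} & (x,y)\in X\times U & & \mbox{s.t.} & w\in U.
\end{array}
\end{equation}
The leader still proposes both $x$ and $y$, but now pays for the objection raised by the follower. The follower's objective is convex in $w$, and for $D=0$ it is the original one.

The quadratic part of $G$ in the leader's variables is
\[
H(x,y)\triangleq x\T Cy+\|y\|_D^2 .
\]
We call $\rho\ge0$ \emph{admissible} if $Q+\rho H$ is positive semidefinite. The admissible prices form a closed interval, possibly empty. If $C\ne0$, then $H$ takes negative values and this interval is bounded. We set
\[
v_\rho\triangleq\min_{X\times U}\,(F+\rho R),\qquad v^U\triangleq\sup\{v_\rho:\ \rho\mbox{ admissible}\},
\]
with $v^U=-\infty$ if no price is admissible. Since $v_\rho$ is nondecreasing in $\rho$, the best price is the largest one.

\subsection{Equilibria and bounds}

\begin{proposition}\label{pr:game}
Let $\rho$ be admissible. Then
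\begin{enumerate}
\item[(i)] game \eqref{eq:game} has an equilibrium, and the leader's equilibrium strategies $(x^*,y^*)$ are exactly the minimizers of $F+\rho R$ over $X\times U$;
\item[(ii)] $v_\rho\le v^V$, and $(x^*,y^*)$ solves SBP \eqref{eq:sbp} globally if $R(x^*,y^*)=0$;
\item[(iii)] for polyhedral data and rational $\rho$, the value $v_\rho$ and a pair $(x^*,y^*)$ can be computed in polynomial time.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The case $\rho=0$ is immediate. For $\rho>0$ the equilibria are the saddle points of $F+\rho G$. By \eqref{eq:G}, this function is continuous, convex in $(x,y)$ and concave in $w$, so the minimax theorem applies.

(ii) The regret vanishes exactly on the feasible set of \eqref{eq:sbp}.

(iii) We have
\[
F+\rho R=c+(Q+\rho H)+\rho k(y)+\rho\max_{w\in U}\{-k(w)-(C\T x+Dy)\T w\}.
\]
The last maximum is a feasible, bounded linear program whose cost vector is affine in $(x,y)$. Replacing it by its dual turns the minimization of $F+\rho R$ into one convex quadratic program.
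\end{proof}

\begin{example}
Take $F(x,y)=x^2+y^2$ and $f(x,w)=(x+w-1)^2$, as in \cite[Example 3.3]{LS17}, with $X=U=[0,1]$. The SBP has the unique solution $(\frac12,\frac12)$. GNEP \eqref{eq:ls} has no equilibrium, since against $w=\frac12$ the leader prefers $(0,\frac12)$. Here $G=2(x+y-1)(y-w)$, and $\rho=1$ is admissible. One checks that $(\frac12,\frac12,1)$ is an equilibrium of \eqref{eq:game} with zero regret. So the priced game solves this problem exactly.
\end{example}

\subsection{Optimality of the bound}

In general $v^U<v^V$. We now show that such a gap always reflects a computational obstruction. We assume $C\ne0$; the case $C=0$ is pure hierarchical optimization, for which \eqref{eq:ls} is already exact \cite[Theorem 3.8]{LS17}.

Let $\cP$ be a program with data \eqref{eq:data}. An \emph{enlargement} $\cP'$ of $\cP$ has additional variables $x'=(x_1,\dots,x_d)$ and $y'=(y_1,\dots,y_d)$, with $x_j\in\R^{n_1}$ and $y_j\in\R^{n_2}$, and objectives
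\begin{align*}
F'&=F(x,y)+\sum_{j=1}^dQ(x_j,y_j),\\
f'&=k'(y,y')+x\T Cy+\tfrac12\|y\|_D^2+\sum_{j=1}^d\left(x_j\T Cy_j+\tfrac12\|y_j\|_D^2\right).
\end{align*}
Its feasible sets are $X\times X'$, with $0\in X'$, and a set $U'$ that projects onto $U$. The function $k'$ is convex. Thus $\cP'$ has the same term $c$ as $\cP$, and its quadratic data are $d+1$ independent copies of those of $\cP$. In particular, it has the same admissible prices.

\begin{theorem}\label{th:transfer}
Fix a polyhedral program $\cP$ with $C\ne0$, and numbers $\underline v,\overline v$ with
\[
v^U(\cP)<\underline v<\overline v<v^V(\cP).
\]
Given a polyhedral enlargement $\cP'$ of $\cP$, it is NP-hard to distinguish $v^V(\cP')<\underline v$ from $v^V(\cP')>\overline v$.
\end{theorem}

The idea is that, above the largest admissible price, some direction cancels regret at a cost close to that price. We make this direction usable only through a long vector of the polytope $K$.

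\begin{proof}
\emph{Step 1: a direction that cancels regret.} We claim that there are rational points $(\bar x,\bar y)\in X\times U$ and $z=(\xi,\zeta)\in\R^{n_1}\times\R^{n_2}$ with
\begin{equation}\label{eq:z}
H(z)<-R(\bar x,\bar y),\qquad F(\bar x,\bar y)+Q(z)<\underline v .
\end{equation}
The inequalities are strict and rational points are dense in the polytope $X\times U$, so it suffices to find real points.

Suppose first that there is a largest admissible price $\rho^*$. As $v_{\rho^*}<\underline v$, we can choose $(\bar x,\bar y)$, $\rho>\rho^*$ and $g>R(\bar x,\bar y)$ with $F(\bar x,\bar y)+\rho g<\underline v$. Since $\rho$ is not admissible, some $z$ satisfies
\[
Q(z)+\rho H(z)<0\le Q(z)+\rho^*H(z).
\]
Then $H(z)<0$. After scaling, $H(z)=-g$ and $Q(z)<\rho g$, which gives \eqref{eq:z}.

If no price is admissible, the S-lemma gives $z$ with $H(z)\le0$ and $Q(z)<0$. Take $z_0$ with $H(z_0)<0$ and, changing its sign if necessary, $\nabla H(z)\T z_0\le0$. Both forms are negative at $z+\epsilon z_0$ for small $\epsilon>0$. A large multiple of this vector satisfies \eqref{eq:z} with any $(\bar x,\bar y)$.

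\emph{Step 2: the enlargement.} Let $K\subset\R^d$ be the polytope that Lemma \ref{le:norm} associates with a formula. The constant $\delta$ is fixed in Step 4. For $u\in\R^d$ write $\xi\otimes u\triangleq(u_1\xi,\dots,u_d\xi)$. Put $X'\triangleq\{\xi\otimes u:u\in K\}$, and let $U'$ consist of the points
\begin{equation}\label{eq:rep}
(y,y')=\big((1-\lambda)w+\lambda\bar y,\ \lambda\,\zeta\otimes u\big),\qquad w\in U,\ u\in K,\ \lambda\in[0,1].
\end{equation}
Let $k'(y,y')$ be the least value of $(1-\lambda)k(w)+\lambda k(\bar y)$ over these representations. The epigraph of $k'$ is the convex hull of two polyhedra with the same recession cone. Homogenizing their descriptions \cite{Balas} therefore describes $\cP'$ in polynomial time. Convexity of $k$ gives
\begin{equation}\label{eq:kprime}
k'(y,y')\ge k(y)\ \mbox{ on }U',\qquad k'(w,0)=k(w)\ \mbox{ on }U,\qquad k'(\bar y,\zeta\otimes u)=k(\bar y)\ \mbox{ for }u\in K .
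\end{equation}

\emph{Step 3: satisfiable formulas.} Let $u^*\in K$ be a unit vector. We show that $(\bar y,\zeta\otimes u^*)$ is a best response to $(\bar x,\xi\otimes u^*)$. With $\bar p\triangleq C\T\bar x+D\bar y$, this means that it minimizes over $U'$ the function
\[
L(y,y')\triangleq k'(y,y')+\bar p\T y+\sum_{j=1}^du_j^*\,(C\T\xi+D\zeta)\T y_j .
\]
Put $L_0\triangleq k(\bar y)+\bar p\T\bar y$. Since $(C\T\xi+D\zeta)\T\zeta=H(z)$, we have $L(\bar y,\zeta\otimes u^*)=L_0+H(z)$. For any point of $U'$, an optimal representation \eqref{eq:rep} gives
\begin{align*}
L(y,y')&=(1-\lambda)\big[k(w)+\bar p\T w\big]+\lambda\big[L_0+H(z)\,u\T u^*\big]\\
&\ge(1-\lambda)\big[L_0-R(\bar x,\bar y)\big]+\lambda\big[L_0+H(z)\big]\ \ge\ L_0+H(z).
\end{align*}
Here we used $u\T u^*\le1$ and $H(z)<-R(\bar x,\bar y)\le0$. So the point is feasible for $\cP'$. Its objective value is $F(\bar x,\bar y)+Q(z)<\underline v$.

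\emph{Step 4: unsatisfiable formulas.} Let $(x,x',y,y')$ be feasible for $\cP'$. Since $0\in K$, we can write $x'=\xi\otimes u$ and $y'=\zeta\otimes u'$ with $u,u'\in K$. Both vectors have norm at most $\delta$. Hence
\[
\Big|\sum_jQ(x_j,y_j)\Big|\le M\delta^2,\qquad\Big|\sum_jx_j\T Cy_j\Big|\le M\delta^2,
\]
where $M$ depends only on $\cP$ and $z$. By \eqref{eq:kprime}, the follower's cost at $(y,y')$ is at least $f(x,y)-M\delta^2$, while its cost at $(w,0)$ is $f(x,w)$. Therefore $f(x,y)\le\varphi(x)+M\delta^2$, and
\[
v^V(\cP')\ge v(M\delta^2)-M\delta^2 .
\]
By \eqref{eq:stab}, the right-hand side exceeds $\overline v$ for a sufficiently small $\delta$, independent of the formula.
\end{proof}

\begin{corollary}\label{co:best}
Suppose $\mathsf P\ne\mathsf{NP}$. Let $\mathcal C$ be a class of polyhedral programs with $C\ne0$ that is closed under polyhedral enlargements, and let $\Lambda\le v^V$ be any lower bound computable in polynomial time on $\mathcal C$. If $\underline v<\overline v$ are rational and some $\cP\in\mathcal C$ has $v^U(\cP)<\underline v<\overline v<v^V(\cP)$, then some $\cP'\in\mathcal C$ has
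\[
\Lambda(\cP')<\underline v<\overline v<v^V(\cP').
\]
\end{corollary}
\begin{proof}
Otherwise the test $\Lambda(\cP')<\underline v$ would distinguish the two cases of Theorem \ref{th:transfer}.
\end{proof}

\begin{remark}
Cutting planes or semidefinite relaxations may well beat the game on particular instances. Corollary \ref{co:best} says that, as long as they run in polynomial time, they reproduce each of its gaps somewhere in the class. If $F$ is linear, for example, then $\rho=0$ is the only admissible price. In that case, dropping the follower's optimality altogether is already optimal in the worst case.
\end{remark}

\section{Applications in economics}\label{sec:econ}

Consider $n$ goods and firms $0,1,\dots,N$, with $N\ge1$. Firm $i$ chooses its output in a nonempty convex compact set $X^i\subset\R^n$, at a convex continuous cost $c_i$. Firms may produce the same goods or different ones, and their technologies may link the goods in any convex way. We only require that firm $0$ can stay out of the market: $0\in X^0$ and $c_0(0)=0$.

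Write $x$ for the output of firm $0$, $y=(y^1,\dots,y^N)$ for the other outputs, and $Y\triangleq\sum_iy^i$. Prices are $a-B(x+Y)$, with $B$ symmetric positive definite. Setting $\langle u,u'\rangle\triangleq u\T Bu'$ and $|u|^2\triangleq\langle u,u\rangle$, the profit of firm $0$ is
\[
\Pi_0(x,y)=a\T x-c_0(x)-|x|^2-\langle x,Y\rangle .
\]
Given $x$, the other firms play a Cournot game, which has a potential \cite{MS}. Its equilibrium $y(x)$ is the unique minimizer over $U=X^1\times\dots\times X^N$ of
\[
f(x,y)=\sum_{i=1}^N\big(c_i(y^i)-a\T y^i\big)+\langle x,Y\rangle+\tfrac12\|y\|_D^2,\qquad\|y\|_D^2=|Y|^2+\sum_{i=1}^N|y^i|^2 .
\]
Indeed, $f$ is strictly convex in $y$, its nonsmooth part is separable across firms, and its optimality conditions are those of the $N$ firms. With $F=-\Pi_0$ we obtain a program of the form \eqref{eq:data}. Note that
\begin{equation}\label{eq:sigma}
\|y\|_D^2\ge\sigma|Y|^2,\qquad\sigma\triangleq\frac{N+1}N,
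\end{equation}
with equality when $y^1=\dots=y^N$. Here
\[
Q+\rho H=|x|^2+(1+\rho)\langle x,Y\rangle+\rho\|y\|_D^2 ,
\]
so $\rho$ is admissible exactly when $(1+\rho)^2\le4\sigma\rho$. The admissible prices thus form the interval $[\tau,\rho_N]$, where
\[
\rho_N\triangleq\frac{\sqrt{N+1}+1}{\sqrt{N+1}-1},\qquad\tau\triangleq\frac1{\rho_N}.
\]
Following \cite[Section 4]{LS17}, we compare three views of this market.
\begin{description}
\item[Horizontal model:] all $N+1$ firms move simultaneously, and firm $0$ earns $\Pi^H$.
\item[Vertical model:] firm $0$ moves first. Its profit at $x$ is $\Pi(x)\triangleq\Pi_0(x,y(x))$, and its optimal profit is $\Pi^V\triangleq\max_{X^0}\Pi\ge0$.
\item[Priced uneven model:] game \eqref{eq:game} is played at the price $\rho_N$, and the leader's payoff is $\Pi^U\triangleq\max(\Pi_0-\rho_NR)$.
\end{description}

Adding inequality \eqref{eq:growth} at two outputs $x$ and $\hat x$ gives $\|y(x)-y(\hat x)\|_D^2\le-\langle x-\hat x,Y(x)-Y(\hat x)\rangle$. Together with \eqref{eq:sigma}, this yields
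\begin{equation}\label{eq:lip}
|Y(x)-Y(\hat x)|\le|x-\hat x|/\sigma .
\end{equation}

\subsection{The horizontal model}

We begin with the benchmark. The textbook market turns out to be the worst one for the Cournot equilibrium.

\begin{proposition}\label{pr:cournot}
We have $\Pi^H\le\Pi^V\le\frac{(N+2)^2}{4(N+1)}\,\Pi^H$, and the constant is attained.
\end{proposition}
\begin{proof}
Let $(\hat x,\hat y)$ be the horizontal equilibrium. Then $\hat y=y(\hat x)$, which gives the first inequality. As $\hat x$ maximizes the strongly concave function $\Pi_0(\cdot,\hat y)$, we have $\Pi_0(x,\hat y)\le\Pi^H-|x-\hat x|^2$ on $X^0$. Taking $x=0$ gives $|\hat x|^2\le\Pi^H$. With $r=|x-\hat x|$, \eqref{eq:lip} yields
\[
\Pi(x)\le\Pi^H-r^2+\frac{(|\hat x|+r)\,r}{\sigma}\le\Pi^H+\frac{N^2}{4(N+1)}|\hat x|^2\le\frac{(N+2)^2}{4(N+1)}\,\Pi^H .
\]
With one good, $a=B=1$, $X^i=[0,1]$ and zero costs, $\Pi^H=1/(N+2)^2$ and $\Pi^V=1/(4(N+1))$.
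\end{proof}

\subsection{The priced uneven model}

We first define the approximation factor. For $N\ge2$, let
\[
h=\frac{\tau\sqrt N}{1+\sqrt N},\qquad\beta=\frac{\tau}{1+\sqrt N},\qquad\gamma=0 .
\]
For $N=1$, let $h$ be the unique root in $(0,\tau/2)$ of $(\tau/2-h)^2=h^3(2-h)$, and let
\[
\beta=\tau/2-h^2,\qquad\gamma=\tau/2-h+h^2 .
\]
In both cases $0<h<1$ and $\beta,\gamma\ge0$, and substitution shows that
\begin{equation}\label{eq:triple}
h+\beta+\gamma=\tau,\qquad N(\beta^2+\gamma^2)=h^2+2h\gamma .
\end{equation}
We set
\begin{equation}\label{eq:alpha}
\alpha_N\triangleq\rho_N\left(\ln\frac1{1-h}+\beta+\frac{\gamma}{1-h}\right).
\end{equation}
Since $1-h=(3+o(1))/\sqrt N$, we have $\alpha_N=\frac12\ln N-\ln3+o(1)$. Some values are listed below, next to the factor of Proposition \ref{pr:cournot}.
\begin{center}
\begin{tabular}{l|ccccc}
$N$ & 1 & 2 & 3 & 10 & 100\\\hline
horizontal model & 1.1250 & 1.3333 & 1.5625 & 3.2727 & 25.7525\\
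$\alpha_N$ & 1.0227 & 1.0514 & 1.0782 & 1.2163 & 1.7572
\end{tabular}
\end{center}

The key fact is that the leader's payoff in the game is dominated by an average of true margins along the segment from $0$ to $x$. Fix $x\in X^0$. For $s\in[0,1]$, put
\[
y_s\triangleq y(sx),\qquad\eta(s)\triangleq\langle x,Y_s\rangle,\qquad\pi(s)\triangleq a\T x-c_0(x)-s|x|^2-\eta(s).
\]
By \eqref{eq:lip}, $\eta$ is Lipschitz with constant $|x|^2/\sigma$, so $\pi$ is continuous and nonincreasing. Since $c_0(sx)\le s\,c_0(x)$, we also have
\begin{equation}\label{eq:margin}
\Pi(sx)\ge s\,\pi(s).
\end{equation}

\begin{lemma}\label{le:avg}
Let $h\in(0,1)$ and $\beta,\gamma\ge0$ be any numbers with $N(\beta^2+\gamma^2)\le h^2+2h\gamma$. Put $\rho=1/(h+\beta+\gamma)$ and $t=1-h$. Let $\mu$ be the probability measure with density $\rho$ on $[t,1]$, mass $\rho\beta$ at $1$ and mass $\rho\gamma$ at $t$. Then
\[
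\Pi_0(x,y)-\rho R(x,y)\le\int\pi(s)\,d\mu(s)\qquad\forall\,y\in U.
\]
\end{lemma}
\begin{proof}
The function $s\mapsto\varphi(sx)$ is a minimum of affine functions and has the supergradient $\eta(s)$ at $s$. Hence $\varphi(x)-\varphi(tx)=\int_t^1\eta(s)\,ds$.

Let the follower object with $w=y_t$. We use $f(x,y_t)=\varphi(tx)+h\eta(t)$, and we bound $f(x,y)$ from below by \eqref{eq:growth}. This gives
\begin{equation}\label{eq:a1}
R(x,y)\ge G(x,y;y_t)\ge\int_t^1\eta(s)\,ds-h\eta(t)+\tfrac12\|y-y_1\|_D^2+\tfrac12\|y-y_t\|_D^2 .
\end{equation}
For every real $\theta$, \eqref{eq:sigma} and $|\sigma(Y_s-Y)-\theta x|^2\ge0$ imply
\begin{equation}\label{eq:a2}
\tfrac12\|y-y_s\|_D^2\ge\theta\big(\eta(s)-\langle x,Y\rangle\big)-\frac{\theta^2}{2\sigma}|x|^2 .
\end{equation}
Apply \eqref{eq:a2} with $(s,\theta)=(1,\beta)$ and with $(s,\theta)=(t,h+\gamma)$. Inserting both in \eqref{eq:a1} and multiplying by $\rho$, we obtain
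\[
\rho R(x,y)\ge\int\eta\,d\mu-\langle x,Y\rangle-\rho\,\frac{\beta^2+(h+\gamma)^2}{2\sigma}\,|x|^2 .
\]
By the hypothesis on $h,\beta,\gamma$,
\begin{equation}\label{eq:a3}
\rho\,\frac{\beta^2+(h+\gamma)^2}{2\sigma}\le\rho\,\frac{h^2+2h\gamma}2=\int(1-s)\,d\mu(s).
\end{equation}
The term $\langle x,Y\rangle$ cancels in $\Pi_0-\rho R$, and we are left with
\[
\Pi_0(x,y)-\rho R(x,y)\le a\T x-c_0(x)-|x|^2\int s\,d\mu-\int\eta\,d\mu=\int\pi\,d\mu .\qedhere
\]
\end{proof}

From now on, $h,\beta,\gamma$ are the numbers in \eqref{eq:triple}, $t=1-h$, and $\mu$ is the corresponding measure. Then \eqref{eq:alpha} reads $\alpha_N=\int s^{-1}d\mu(s)$.

\begin{theorem}\label{th:round}
The following statements hold.
\begin{enumerate}
\item[(i)] If $(x^*,y^*,w^*)$ is an equilibrium of the priced uneven model, then
\[
\Pi^V\le\Pi^U\le\alpha_N\max_{t\le s\le1}\Pi(sx^*)\le\alpha_N\Pi^V .
\]
\item[(ii)] Given a polyhedral market and $\epsilon\in(0,1)$, an output $x\in X^0$ with $\Pi(x)\ge(1-\epsilon)\Pi^V/\alpha_N$ can be computed in time polynomial in the input size and $1/\epsilon$.
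\end{enumerate}
\end{theorem}
\begin{proof}
(i) The first inequality is Proposition \ref{pr:game} (ii), and the last is trivial. By Lemma \ref{le:avg} at $(x^*,y^*)$ and \eqref{eq:margin},
\[
\Pi^U\le\int\frac{\Pi(sx^*)}s\,d\mu(s)\le\alpha_N\max_{t\le s\le1}\Pi(sx^*).
\]

(ii) Note that $t\ge1-\tau\ge1/(N+1)$. Put $\delta=\epsilon/(2(N+1))$, and choose a rational price $\rho=\rho_N/\lambda$ with $1\le\lambda\le1+\delta$. Since $\lambda\tau\le\tau+\delta<1$, we have $1<\rho\le\rho_N$, so $\rho$ is admissible. Compute an equilibrium strategy $(x^*,y^*)$ at this price. With $J=\lceil1/\delta\rceil$, return the best of the outputs $jx^*/J$, $j=0,\dots,J$. Each of them is evaluated by convex quadratic programming. Let $\widehat\Pi\ge0$ be the resulting profit.

The triple $(\lambda h,\lambda\beta,\lambda\gamma)$ satisfies the hypotheses of Lemma \ref{le:avg} with the price $\rho$. Its measure is the image of $\mu$ under $s\mapsto s_\lambda\triangleq1-\lambda(1-s)$. For $s\in[t,1]$, round $s_\lambda$ down to a multiple $s'$ of $1/J$. Then $s'\ge s-2\delta\ge(1-\epsilon)s$. By monotonicity of $\pi$ and \eqref{eq:margin},
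\[
\pi(s_\lambda)\le\pi(s')\le\frac{\widehat\Pi}{(1-\epsilon)s}.
\]
Hence $\Pi^V\le-v_\rho\le\int\pi(s_\lambda)\,d\mu(s)\le\alpha_N\widehat\Pi/(1-\epsilon)$.
\end{proof}

\subsection{The factor $\alpha_N$ cannot be improved}

We use markets with identical followers. Consider the \emph{aggregate program}
\begin{equation}\label{eq:agg}
F(x,Y)=\|x\|_2^2+x\T Y,\qquad f(x,Y)=k(Y)+x\T Y+\tfrac\sigma2\|Y\|_2^2,\qquad x\in X,\ Y\in U,
\end{equation}
where $0\in X$. It represents the market with $a=0$, $B=I$, $X^0=X$, $c_0=0$, and
\[
X^i=U/N,\qquad c_i(y^i)=k(Ny^i)/N,\qquad i=1,\dots,N.
\]
Indeed, the followers' equilibrium is unique and hence symmetric. On symmetric profiles $y^i=Y/N$, the potential and the regret of the market coincide with those of \eqref{eq:agg}. The admissible prices are also the same. Thus $\Pi^V=-v^V$ and $\Pi^U\ge-v^U$. For now we allow negative outputs and prices; they are removed by a translation at the end.

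The worst case is built on an equal-revenue demand curve, a standard device in pricing theory.

\begin{proposition}\label{pr:tight}
For every $N\ge1$ there are a number $V>0$ and a one-dimensional program \eqref{eq:agg} with $v^V=-V$ and $v^U=-\alpha_NV$. In particular, $\Pi^U=\alpha_N\Pi^V$ in the corresponding market.
\end{proposition}
\begin{proof}
Put
\[
V\triangleq t\left(1-\frac{h+\gamma-\beta}{\sigma h}\right).
\]
We first check that
\begin{equation}\label{eq:V}
\frac1{N+1}\le V\le t^2,\qquad\mbox{and}\qquad V=t^2\ \mbox{ if }\gamma>0 .
\end{equation}
For $N=1$ we have $h+\gamma-\beta=2h^2$ and $\sigma=2$. So $V=t^2$, and $t^2>\frac12$ because $h<\tau/2<0.1$. For $N\ge2$ we have $V=t(1+\sqrt N)/(N+1)$. The lower bound follows from $t>1/(1+\sqrt N)$. The upper bound is equivalent to $\tau\le(N-1)/(N+1)$, that is, to $\sqrt{N+1}\le N$, which holds.

Define on $[0,2]$
\[
p(s)\triangleq\begin{cases}V(2t-s)/t^2,&0\le s\le t,\\ V/s,&t\le s\le1,\\ V-(s-1)/(N+1),&1\le s\le2,\end{cases}
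\qquad Y(s)\triangleq-s-p(s),\qquad g(s)\triangleq-s-\sigma Y(s).
\]
By \eqref{eq:V}, the slopes of the continuous function $p$ lie in $[-1,-1/(N+1)]$. Therefore $Y$ and $g$ are both nonincreasing, and the pairs $(Y(s),g(s))$ form a bounded monotone subset of $\R^2$. Integrating a bounded nondecreasing function through this set gives a convex $k:\R\to\R$ with $g(s)\in\partial k(Y(s))$ for all $s\in[0,2]$.

Take $X=[0,1]$, and let $U$ be an interval with rational endpoints that contains $Y([0,2])$. The response to $x=s$ is $Y(s)$, and the leader earns $sp(s)$. This is at most $V$, with equality on $[t,1]$. Hence $v^V=-V$.

Now consider $x=1$ and $\bar Y\triangleq Y(1+\beta)$. The function $Y$ has slope $-1/\sigma$ on $[1,2]$, and $Y(t)-Y(1)=h(1-V/t)=(h+\gamma-\beta)/\sigma$. Thus
\begin{equation}\label{eq:Ybar}
\sigma\big(Y(1)-\bar Y\big)=\beta,\qquad\sigma\big(Y(t)-\bar Y\big)=h+\gamma .
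\end{equation}
We claim that every inequality in the proof of Lemma \ref{le:avg} is an equality at the symmetric profile with total $\bar Y$.
\begin{itemize}
\item We have $Y(t-\gamma)=Y(t)$: either $\gamma=0$, or $V=t^2$ and $Y$ is constant on $[0,t]$. By \eqref{eq:Ybar}, $-1-\sigma\bar Y=g(t-\gamma)\in\partial k(Y(t))$. So $w=Y(t)$ maximizes $G(1,\bar Y;\cdot)$, and the first inequality in \eqref{eq:a1} is tight.
\item The function $g$ is constant on $[1,2]$, so $k$ is affine with slope $g(1)$ on $[\bar Y,Y(1)]$. Hence $f(1,\bar Y)=\varphi(1)+\frac\sigma2(\bar Y-Y(1))^2$, and the second inequality in \eqref{eq:a1} is tight.
\item Both uses of \eqref{eq:a2} are tight, by symmetry and \eqref{eq:Ybar}. Inequality \eqref{eq:a3} is tight by \eqref{eq:triple}.
\end{itemize}
Since $\pi(s)=p(s)=V/s$ on $[t,1]$, we obtain $-v^U\ge\int Vs^{-1}d\mu=\alpha_NV$. The reverse inequality follows from $-v^U\le\Pi^U\le\alpha_N\Pi^V$.
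\end{proof}

\begin{theorem}\label{th:hard}
Fix $N\ge1$ and $1\le\alpha<\alpha_N$. Given a polyhedral market with $N$ followers, it is NP-hard to find $x\in X^0$ with $\Pi(x)\ge\Pi^V/\alpha$. This holds even if $B=I$, the followers are identical, the leader's cost is linear, and all outputs, prices and costs are nonnegative.
\end{theorem}
\begin{proof}
Approximate the function $k$ of Proposition \ref{pr:tight} uniformly on $U$ by rational piecewise linear convex functions. The regrets converge uniformly. So do the responses, by strong convexity of $f$. Hence both $v^U$ and $v^V$ converge. We can therefore fix a polyhedral one-dimensional program $\cP$ of the form \eqref{eq:agg} and rationals $\underline v,\overline v$ with
\[
v^U(\cP)<\underline v<\overline v<v^V(\cP),\qquad-\underline v>\alpha\,(-\overline v)>0 .
\]
Every enlargement of $\cP$ is again of the form \eqref{eq:agg}, and so represents a market with $N$ identical followers. By Theorem \ref{th:transfer}, it is NP-hard to distinguish $\Pi^V>-\underline v$ from $\Pi^V<-\overline v$. An output with $\Pi(x)\ge\Pi^V/\alpha$ satisfies $\Pi(x)>-\overline v$ in the first case and not in the second. Since $\Pi(x)$ is computable in polynomial time, finding such an output is NP-hard.

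It remains to arrange the signs. Replacing $z$ by $-z$ in \eqref{eq:z} if necessary, we may assume $\xi\ge0$. As $K\subset\R^d_+$, the leader's outputs are then nonnegative. For vectors $e$ and $b$, consider the market with
\[
\tilde a=Ne+b,\qquad\tilde c_0(x)=b\T x,\qquad\tilde X^i=X^i+e,\qquad\tilde c_i(\tilde y^i)=c_i(\tilde y^i-e)+(b-e)\T\tilde y^i+\mbox{const}.
\]
At $\tilde y^i=y^i+e$, prices are shifted by $b$, while each follower's marginal revenue and marginal cost are both shifted by $b-e$. So the responses are shifted by $e$, and $\Pi$ is unchanged. Taking $e$, $b$ and the constant large makes all outputs, prices and costs nonnegative.
\end{proof}

Theorems \ref{th:round} and \ref{th:hard} identify $\alpha_N$ as the approximation threshold of the leader's problem for every $N$. Since $\alpha_N\to\infty$, no constant factor is attainable when $N$ is part of the input, unless $\mathsf P=\mathsf{NP}$.

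\subsection{Firms sharing capacity constraints}

So far the followers' feasible set did not depend on $x$. This assumption cannot simply be dropped. The proof is a variant of the usual reductions for linear bilevel programs \cite{Jeroslow}.

\begin{proposition}\label{pr:shared}
Let $N=1$ and $B=I$, and let costs be linear. If the follower is also subject to shared constraints $x_\ell+y_\ell\le1$ for some goods $\ell$, it is NP-hard to distinguish $\Pi^V\ge1$ from $\Pi^V=0$.
\end{proposition}
\begin{proof}
Take a 3-CNF formula with $m$ variables. There is a good $0$, and there is a good with shared capacity for each literal $\ell$. The leader chooses $x\ge0$ with $x_0\le1$, with $x_\ell+x_{\neg\ell}=x_0$ for each variable, and with $\sum_{\ell\in\Gamma}x_\ell\ge x_0$ for each clause $\Gamma$. The follower chooses $y_\ell=y_{\neg\ell}\in[0,1]$ and produces $y_0=3(m+2)\sum_\ell y_\ell$, where the sum is over the positive literals.

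Let all entries of $a$ equal $6m(m+2)+4$, and let $c_1=0$ and $c_0(x)=a\T x-(m+2)x_0$. The follower's marginal revenues are always positive, so it responds with $y_\ell=1-\max\{x_\ell,x_{\neg\ell}\}$. The leader earns $(m+2)x_0-\|x\|_2^2-x\T y$.

A satisfying assignment, with $x_0=1$, gives $y=0$ and profit $1$. Conversely, suppose that $y_\ell<\frac13$ for all literals. In each complementary pair, one output then exceeds $\frac23$ and the other is smaller than $x_0-\frac23\le x_0/3$. Every clause contains a literal with output at least $x_0/3$, so the larger literals form a satisfying assignment. For an unsatisfiable formula we therefore always have $y_0\ge m+2$, and the profit is at most $0$.
\end{proof}

\begin{remark}
Proposition \ref{pr:shared} uses many shared constraints. It does not settle the case of a single shared budget, considered in \cite[Section 4]{LS17}. Our thresholds also rely on linear demand with a symmetric slope matrix, and we make no claim for nonlinear demand.
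\end{remark}

\end{document}
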